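\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\alg}{\textsc{Cut-and-Merge}}

\begin{document}
\title{Scheduling with Several Speed Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In scheduling with speed predictions, jobs are packed into bags before the speeds of $m$ machines are revealed, and the bags must then be scheduled whole. With one predicted speed vector, $m$ bags are enough to be optimal whenever the prediction is correct. We ask how many bags are needed when there are $k$ predictions and the makespan must be within a factor $1+\alpha$ of optimal whenever any one of them is correct. The upper bounds available so far are $m^k$ and $O(m/\alpha)$.

The answer has two regimes. If $km\ge1/\alpha$ and $2\le k\le\alpha^{-0.49}$, the number of bags needed is $\Theta(km\log(1/\alpha))$. If $\log(1/\alpha)\le km\le1/\alpha$, its logarithm is $\Theta(\min\{k\log m,\sqrt{\log(km)\log(1/\alpha)}\})$. In both cases, $r$ further bags guarantee a $1+2m/r$ approximation even when every prediction is wrong. The second upper bound rests on a separation lemma: within a large part of any large set of bounded integers, two subsets with no common positive subset sum are almost separated by a hyperplane in low dimension.
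\end{abstract}

\section{Introduction}

A forecast often narrows the future down to a few candidates without choosing among them. Work on \emph{algorithms with predictions} models this situation by giving the algorithm several predictions and asking it to do well whenever one of them is accurate \cite{GP,AGKP,DILMV}.

We study this question for two-stage scheduling, which was introduced by Stein and Zhong \cite{SZ} for an unknown number of machines and extended by Eberle et al.\ \cite{EHMNSS} to unknown speeds. Jobs are first packed into bags. The speeds of the $m$ machines are then revealed, and the bags are assigned to the machines so as to minimize the makespan. For arbitrary jobs and $b\ge m$ bags, the best published approximation ratio is $1+(m-1)/b$ \cite{EHMNSS,MS}. Mina\v{r}\'ik and Sgall \cite{MS} give better ratios for small or equal jobs. The model has also been studied with a random number of machines \cite{BEKSW} and for total completion time \cite{BMW}.

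Balkanski, Ou, Stein and Wei \cite{BOSW} add a single predicted speed vector. With $m$ bags, they obtain a ratio of $1+\alpha$ when the prediction is correct (\emph{consistency}) and $2+2/\alpha$ in all cases (\emph{robustness}). They also show that the second ratio must grow like $1/\alpha$ when $m$ is large. Their lower bound uses only two speed vectors, so it applies even to an algorithm that is told both in advance. An algorithm that wants to follow two predictions closely must therefore use more bags than there are machines. This leads to our question.

\begin{center}
\emph{How many bags does it take to be $(1+\alpha)$-consistent with each of $k$ speed predictions?}
\end{center}

Let $b(m,k,\alpha)$ be this number for the worst jobs and predictions. Two upper bounds are immediate. Intersecting $k$ optimal schedules gives $m^k$ bags, and ignoring the predictions gives $\lceil(m-1)/\alpha\rceil$ bags. For equal-size jobs, $k(m-1)+1$ bags suffice, and the problem is close to minimum common integer partition \cite{CLLJ}. We know of no earlier work on the question for general jobs.

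\paragraph{Our results.} Throughout, $m,k\ge2$, $\alpha\in(0,1/2]$, logarithms are binary, and $L=\log(1/\alpha)$. The answer depends on how $km$ compares with $1/\alpha$.

\begin{theorem}[many machines]\label{thm:many}
We always have $b(m,k,\alpha)=O((km+1/\alpha)L)$. For every fixed $\gamma<1/2$, if $km\ge1/\alpha$ and $k\le\alpha^{-\gamma}$, then
\[ b(m,k,\alpha)=\Theta(kmL). \]
\end{theorem}

\begin{theorem}[few machines]\label{thm:few}
If $L\le km\le1/\alpha$, then
\[ \log b(m,k,\alpha)=\Theta\Big(\min\big\{k\log m,\ \sqrt{L\log(km)}\big\}\Big). \]
The upper bound also holds when $km<L$.
\end{theorem}

Table~\ref{tab} collects the bounds. We point out three consequences.
\begin{itemize}
\item For a constant number of predictions and many machines, $\Theta(\log(1/\alpha))$ bags per machine are necessary and sufficient. The previous upper bound was $O(1/\alpha)$.
\item The cost per machine is not monotone in $m$. Two predictions need $m$ bags per machine as long as $m\le\alpha^{-1/9}$, but only $O(\log(1/\alpha))$ per machine once $m\ge1/\alpha$.
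\item Robustness costs little. With $r$ additional bags, our algorithm has approximation ratio $\min\{\eta^2(1+\alpha),1+2m/r\}$, where $\eta$ is the error of the best prediction (Theorem~\ref{thm:error}).
\end{itemize}
We do not optimize constants, and we do not claim matching bounds outside the ranges in the table.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Range & $b(m,k,\alpha)$ & Reference\\ \hline\hline
$km\ge1/\alpha$, $k\le\alpha^{-\gamma}$ & $\Theta(kmL)$ & Theorem~\ref{thm:many}\\ \hline
$L\le km\le1/\alpha$ & $2^{\Theta(\min\{k\log m,\sqrt{L\log(km)}\})}$ & Theorem~\ref{thm:few}\\ \hline
$\alpha\le m^{-(k+1)^2}$ & exactly $m^k$ & Proposition~\ref{prop:grid}\\ \hline
\end{tabular}
\medskip
\caption{Bags needed for $(1+\alpha)$-consistency with $k\ge2$ predictions.}
\label{tab}
\end{table}

\paragraph{Technical overview.} After rounding, the jobs have integer sizes and each prediction prescribes a load for every machine. The task is to merge jobs while keeping all $k$ load vectors exactly attainable. With many machines there are many jobs of each size. We rearrange each schedule so that few machines share a size, using the support argument of Eisenbrand and Shmonin \cite{ES}, which Jansen, Klein and Verschae \cite{JKV} applied to machine configurations.

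The main difficulty is the case of few machines, where all sizes may be distinct. Here the algorithm merges pairs of bags until no merge is possible, and we must bound the number of bags that remain. Each obstacle to merging yields two sets of bags that cannot trade equal amounts of work. We show that a large subfamily of the bags can be placed in dimension $d\approx\sqrt{L/\log(km)}$ so that any two such sets lie almost entirely on opposite sides of a hyperplane. There are fewer than $km^2$ hyperplanes, so they form $(km)^{O(d)}$ cells, and each cell holds few bags. A $d$-dimensional grid of jobs gives the matching lower bound.

The closest precedent for this step is the work of Pham and Zakharov \cite{PZ} on non-averaging sets. They derive equal subset sums from convexity in a lattice model, using structure theorems for subset sums \cite{SV,CFP} in bounded dimension. Our dimension grows, and we give a direct argument with polynomial losses. It combines the Steinitz lemma with the pigeonhole principle, an idea familiar from integer programming \cite{EW}.

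\section{Preliminaries}

There are $n$ jobs with sizes $p_j>0$ and total size $P$. We write $p(X)$ for the total size of a set $X$. The \emph{load} of a machine is the total size assigned to it, and the makespan is the largest ratio of load to speed. A machine may have speed zero, in which case it receives nothing. Let $opt(\s)$ be the optimal makespan for speeds $\s$ when jobs are assigned individually.

A partition of the jobs into bags is \emph{$\rho$-approximate for $\s$} if the bags can be assigned whole with makespan at most $\rho\cdot opt(\s)$. Given predictions $\hat\s^1,\dots,\hat\s^k$, it is \emph{$\rho$-consistent} if it is $\rho$-approximate for each of them. It is \emph{$\rho$-robust} if it is $\rho$-approximate for every speed vector. Thus $b(m,k,\alpha)$ is the least $b$ such that every instance has a $(1+\alpha)$-consistent partition into at most $b$ bags. For true speeds $\s$, we apply the error measure of \cite{BOSW} to the best prediction:
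\[ \eta=\min_{t\in[k]}\max_{i\in[m]}\max\{\hat s^t_i/s_i,\ s_i/\hat s^t_i\},\qquad\text{with }0/0=1. \]

To \emph{$\tau$-split} a set of jobs, make each job of size at least $\tau$ a piece of its own, and pack the other jobs greedily into pieces of size in $[\tau,2\tau)$. At most one piece of size less than $\tau$ is left over. We use splitting together with a standard list-scheduling bound (compare \cite{EHMNSS,MS}).

\begin{lemma}\label{lem:small}
If every bag with at least two jobs has size at most $\beta P/m$, then the partition is $(1+\beta)$-robust.
\end{lemma}
\begin{proof}
Take an optimal schedule, with loads $\ell_i$, and give machine $i$ capacity $(1+\beta)\ell_i$. Place the one-job bags as in that schedule and insert the other bags one at a time. The total unused capacity never falls below $\beta P$, so some machine always has room for the next bag. \qed
\end{proof}

We also need the Steinitz lemma in the following form.

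\begin{lemma}[\cite{GS}]\label{lem:steinitz}
In a normed space of dimension at most $d$, any finite family of vectors of norm at most $\rho$ with sum zero can be ordered so that every partial sum has norm at most $d\rho$.
\end{lemma}

\section{Consistent Algorithms Need Many Bags}\label{sec:lower}

Both lower bounds use job sizes whose digits encode a vector, so that the load of a machine determines the sum of the vectors of its jobs. The proofs are in Appendix~\ref{app}.

In the first instance the jobs form a grid. Each prediction forces the grid to be cut into slabs along one axis, and together these cuts isolate every job.

\begin{proposition}\label{prop:grid}
Let $d,q$ be integers with $1\le d\le k$, $2\le q\le1+\lfloor k/d\rfloor(m-1)$ and $q^{(d+1)^2}\le1/\alpha$. Then $b(m,k,\alpha)\ge q^d$. In particular:
\begin{enumerate}
\item[(a)] if $\alpha\le m^{-(k+1)^2}$, then $b(m,k,\alpha)=m^k$;
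\item[(b)] if $L\le km\le1/\alpha$, then $\log b(m,k,\alpha)=\Omega(\min\{k\log m,\sqrt{L\log(km)}\})$.
\end{enumerate}
\end{proposition}

For large $m$ we need an instance that stays rigid when it is copied many times. We use $d\times d$ arrays of jobs with $d=\Theta(L)$. One prediction forces machines to hold rows of an array, and another forces them to hold columns.

\begin{proposition}\label{prop:array}
For every fixed $\gamma<1/2$, if $k\le\alpha^{-\gamma}$, then $b(m,k,\alpha)=\Omega(km\min\{m,L\})$.
\end{proposition}

\section{The Algorithm}

Algorithm~\ref{alg} first turns the jobs into \emph{items} of integer size, and each prediction into a \emph{target} vector of machine loads. We call a partition of the items \emph{faithful} if each of the $k$ targets is attained exactly, in rounded sizes, by some assignment of its bags. The algorithm builds a faithful partition and then merges bags for as long as the partition remains faithful.

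\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\Require job sizes, predictions $\hat\s^1,\dots,\hat\s^k$, accuracy $\alpha$
\State Let $u=\lceil4/\alpha\rceil$. Scale the jobs so that $P=mu^2$ and $u$-split them into pieces.
\State For each prediction, fix an optimal schedule of the pieces.\label{li:sched}
\State Set aside each piece of size less than $u$ or more than $u^2$ as a bag of its own. The other pieces are the items.
\State Round each item size up to the next number $2^ey$ with integers $e\ge0$ and $u\le y<2u$. Target $t$ is the vector of rounded item loads in the $t$-th schedule.
\State For each target, choose a schedule of the items that attains it and has the fewest pairs $(y,i)$ such that machine $i$ holds an item of size $y$.\label{li:sparse}
\State Arrange the items of each size in a line. In each schedule, permute equal items so that every machine holds an interval of every line. Cut the lines at all interval boundaries, and let the segments be the bags.\label{li:cut}
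\State If $km\le1/\alpha$, repeatedly merge two bags whose merger leaves the partition faithful, until no such pair exists.\label{li:merge}
\State \textbf{return} these bags and the bags set aside.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the consistency}

\begin{lemma}\label{lem:round}
\alg\ returns a $(1+\alpha)$-consistent partition. It sets aside at most $m$ bags. The items have at most $u\log(4u)$ distinct rounded sizes, and their total rounded size is at most $2mu^2$.
\end{lemma}
\begin{proof}
Pieces with at least two jobs have size less than $2u=(2/u)P/m$. By Lemma~\ref{lem:small}, the schedules of Line~\ref{li:sched} are within a factor $1+2/u$ of optimal. Rounding increases a size by a factor of at most $1+1/u$.

The partition of Line~\ref{li:cut} is faithful, and Line~\ref{li:merge} keeps it so. For prediction $t$, assign its bags so as to attain target $t$, and leave the bags set aside where Line~\ref{li:sched} put them. The resulting ratio is at most $(1+2/u)(1+1/u)\le1+4/u\le1+\alpha$.

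At most one piece is smaller than $u$, and fewer than $m$ are larger than $u^2$. Rounded sizes are less than $2u^2$, so $e$ takes at most $\log(4u)$ values. The total rounded size is at most $2P$. \qed
\end{proof}

In the next three subsections, all sizes are rounded sizes.

\subsection{Analysis of the number of bags: many machines}

\begin{lemma}\label{lem:cut}
Line~\ref{li:cut} creates at most $u\log(4u)+4km\log(3u)$ bags.
\end{lemma}
\begin{proof}
Fix a target. Describe a schedule attaining it by the numbers $x_{y,i}$ of items of size $y$ on machine $i$. For each size $y$ that occurs, let $r_y$ be the number of machines with $x_{y,i}>0$. This schedule makes $\sum_y(r_y-1)$ cuts, and Line~\ref{li:sparse} minimizes that number. It therefore suffices to exhibit one schedule with at most $4m\log(3u)$ cuts. We take one that maximizes $\sum x_{y,i}^2$.

For each $y$, form $\lfloor r_y/2\rfloor$ disjoint pairs among the machines that hold size $y$. Associate with each pair the move of one item of size $y$ from its first machine to its second. Let $c$ be the total number of moves, so that there are at most $2c$ cuts. Any subset of the moves can be performed. The resulting load vector has nonnegative integer entries with sum at most $2mu^2$, so there are at most $\binom{2mu^2+m}{m}\le(3u)^{2m}$ possible outcomes.

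If $c>2m\log(3u)$, two different subsets of moves give the same loads. The difference $z$ of their count vectors is nonzero, has entries in $\{0,\pm1\}$, and vanishes wherever $x$ does. Hence $x+z$ and $x-z$ are both schedules attaining the target. One of them has a larger sum of squares than $x$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:many}]
Lemmas~\ref{lem:round} and~\ref{lem:cut} give the upper bound. If $km\ge1/\alpha$ and $k\le\alpha^{-\gamma}$, then $m\ge2^{L/2}\ge L/2$, so Proposition~\ref{prop:array} gives the lower bound. \qed
\end{proof}

\subsection{Analysis of the number of bags: few machines}

Call two disjoint sets $S^+,S^-$ \emph{exchange-free} if no nonempty subset of $S^+$ has the same total size as a subset of $S^-$. The following separation lemma is the main step. We apply it here and prove it in Section~\ref{sec:sep}.

\begin{lemma}\label{lem:sep}
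Let $K\ge16$ and $d\ge1$ be integers, and let $H=K^d$. Let $A_0$ be a set of at least $H^{28}$ objects with positive integer sizes whose total is at most $H^d$. Then there are a set $A\subseteq A_0$ with $|A|\ge H^{12}$ and a map $\phi$ from $A$ to a real vector space of dimension at most $d$ with the following property. For all exchange-free $S^+,S^-\subseteq A$, some linear functional $f$ satisfies
\[ f(\phi(a))>0\ \text{ for } a\in S^+,\qquad f(\phi(a))<0\ \text{ for } a\in S^-, \]
with at most $|A|/K$ exceptions.
\end{lemma}

\begin{lemma}\label{lem:merge}
Suppose that the items have total size at most $W$, where $W\ge2$, and let $K=4km^2$. If a faithful partition has $b$ bags and no two of them can be merged faithfully, then
\[ \log b\le28\big(\sqrt{\log K\log W}+\log K\big). \]
\end{lemma}
\begin{proof}
Let $d=\lceil\sqrt{\log W/\log K}\rceil$ and $H=K^d$, so that $H^d\ge W$. We show that $b<H^{28}$. Suppose not, and apply Lemma~\ref{lem:sep} to the set of bags to obtain $A$ and $\phi$.

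Say that a target \emph{separates} two bags if every assignment of the bags that attains it puts them on different machines. By assumption, every two bags are separated by some target. Fix an assignment $\pi_t$ attaining each target $t$. For machines $i<i'$, let $\Gamma_{t,i,i'}$ be the graph whose vertices are the bags of $A$ that $\pi_t$ puts on $i$ or $i'$, and whose edges are the pairs separated by target $t$. There are $K_0=k\binom m2\le K/8$ such graphs, and every pair in $A$ is an edge of at least one of them.

Consider one graph $\Gamma=\Gamma_{t,i,i'}$, and choose a root in each connected component. Let $S^+$ and $S^-$ be the non-root vertices on machines $i$ and $i'$, respectively. These sets are exchange-free. Indeed, an exchange of equal total sizes between them would give another assignment attaining target $t$. The exchanged bags would form a nonempty set with no root, so some edge of $\Gamma$ would have exactly one end among them. Both ends of that edge would then be on the same machine, which is impossible.

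Lemma~\ref{lem:sep} thus gives a functional $f_\Gamma$ for each graph. Discard the exceptions for all graphs, at most $|A|/8$ bags in total. Classify each remaining bag $a$ by the set $\{\Gamma:f_\Gamma(\phi(a))>0\}$. Any $d+1$ of the functionals are linearly dependent, so these sets shatter no $d+1$ graphs. By the Sauer--Shelah lemma \cite{Sauer}, the number of classes is at most $\sum_{j\le d}\binom{K_0}{j}\le(K_0+1)^d\le H$.

If an edge of $\Gamma$ joins two bags of the same class, one of its ends is a root, since otherwise $f_\Gamma$ has opposite signs at the two ends. The edges of $\Gamma$ that touch a root form a forest. The pairs in a class of size $c$ are therefore covered by $K_0$ forests, so $\binom c2\le K_0(c-1)$ and $c\le2K_0$. It follows that $\frac78|A|\le2K_0H\le H^2$, which contradicts $|A|\ge H^{12}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:few}]
Apply Lemma~\ref{lem:merge} to the result of Line~\ref{li:merge}, with $W=2mu^2$. We have $\log K=O(\log(km))$. Since $km\le1/\alpha$, we also have $\log(km)\le L$ and $\log W=O(L)$. Including the bags set aside, the algorithm returns $2^{O(\sqrt{L\log(km)})}$ bags. The bound $m^k$ comes from intersecting $k$ optimal schedules, and the lower bound is Proposition~\ref{prop:grid}(b). \qed
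\end{proof}

\subsection{Proof of the separation lemma}\label{sec:sep}

We keep the notation of Lemma~\ref{lem:sep} and note that $H\ge16^d$. For a vector $x$ indexed by objects, let $p(x)=\sum_ax_ap_a$. For a set $T$ of objects, let
\[ \Sigma_T(h)=\{p(x):x\in\Z^T,\ \|x\|_1\le h\}. \]
A set is \emph{dissociated} if its subsets have distinct total sizes. Such a set has at most $\log(H^d+1)\le H$ elements. If $E$ is a maximal dissociated subset of $T$, then by maximality each size in $T$ is a combination of the sizes in $E$ with coefficients in $\{0,\pm1\}$.

The proof needs two auxiliary lemmas. The first chooses $A$ so that each dense subset generates many of the sums that $A$ generates.

\begin{lemma}\label{lem:stable}
There are a set $A\subseteq A_0$ with $|A|\ge H^{12}$ and an integer $h$ with $2H^4\le h\le H^7$ such that every $T\subseteq A$ with $|T|\ge|A|/K^2$ satisfies $|\Sigma_T(h)|\ge|\Sigma_A(2h)|/H$.
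\end{lemma}
\begin{proof}
Let $h_j=2^{d+9-j}H^4$. Starting from $A_0$, look for a set $T\subseteq A_j$ with $|T|\ge|A_j|/K^2$ and $|\Sigma_T(h_{j+1})|<|\Sigma_{A_j}(h_j)|/H$. If one exists, set $A_{j+1}=T$ and repeat.

Initially $|\Sigma_{A_0}(h_0)|\le2h_0H^d+1\le H^{d+8}$, and all these sets of sums contain $0$. The process therefore stops at some $j\le d+7$. Take $A=A_j$ and $h=h_{j+1}$. Then $|A|\ge|A_0|/K^{2(d+7)}\ge|A_0|/H^{16}\ge H^{12}$ and $2H^4\le h\le2^{d+8}H^4\le H^7$. \qed
\end{proof}

Fix this $A$ and $h$. A \emph{short relation} is a vector $x\in\Z^A$ with $p(x)=0$ and $\|x\|_1\le H^2$. Let $R\subseteq\R^A$ be the real span of the short relations, let $V=\R^A/R$, and let $\phi:\R^A\to V$ be the quotient map. We give $V$ the norm $\|\phi(x)\|=\min_{z\in R}\|x-z\|_1$. We identify an object with its unit vector, so $\|\phi(a)\|\le1$.

The second lemma says that $V$ has low dimension, and that an integer combination which is small in $V$ has the same value as a combination with few terms.

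\begin{lemma}\label{lem:model}
We have $\dim V\le d$. If $x\in\Z^A$ and $\|\phi(x)\|\le H^3$, then $p(x)\in\Sigma_A(h)$.
\end{lemma}
\begin{proof}
Any $d+1$ objects have $H^{d+1}$ combinations with coefficients in $\{0,\dots,H-1\}$. Their values are integers between $0$ and $(H-1)H^d$, so two values coincide. The difference of these two combinations is a nonzero relation of norm at most $(d+1)H\le H^2$. Hence any $d+1$ of the vectors $\phi(a)$ are dependent. These vectors span $V$, so $\dim V\le d$.

Next, let $E$ be a maximal dissociated subset of $A$. Writing each size as a $\{0,\pm1\}$-combination over $E$ defines a linear map $\psi:\R^A\to\R^E$. It preserves integrality and satisfies $p(\psi(y))=p(y)$ and $\|\psi(y)\|_1\le H\|y\|_1$.

Write $x=y+z$ with $\|y\|_1\le H^3$ and $z\in R$. Since $\psi(R)$ has dimension at most $H$, we have $\psi(z)=\sum_jc_j\psi(z_j)$ for at most $H$ short relations $z_j$ and real numbers $c_j$. The vector
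\[ x'=\psi(x)-\sum_j\lfloor c_j\rfloor\psi(z_j)=\psi(y)+\sum_j(c_j-\lfloor c_j\rfloor)\psi(z_j) \]
is integral, has $p(x')=p(x)$, and has $\|x'\|_1\le H^4+H\cdot H^3\le h$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sep}]
Let $S^+,S^-\subseteq A$ be exchange-free and let $S=S^+\cup S^-$. Put $\sigma_a=\pm1$ for $a\in S^\pm$ and $v_a=\sigma_a\phi(a)$. For $X\subseteq S$, define
\[ w(X)=\sum_{a\in X}\sigma_ap_a,\qquad v(X)=\sum_{a\in X}v_a. \]
Exchange-freeness means that $w(X)\ne0$ for every nonempty $X\subseteq S$. By linear programming duality,
\[ \max\Big\{\sum_a\lambda_a:\lambda\in[0,1]^S,\ \sum_a\lambda_av_a=0\Big\}=\min_{f\in V^*}\sum_{a\in S}\max\{0,1-f(v_a)\}. \]
If this value is at most $|A|/K$, then a minimizer $f$ has $f(v_a)\le0$ for at most $|A|/K$ objects, and we are done.

Suppose that the value is larger. An optimal vertex $\lambda$ has at most $d$ fractional coordinates. Its coordinates equal to $1$ form a set $S_1$ with
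\[ |S_1|\ge|A|/K-d,\qquad\|v(S_1)\|\le d. \]
We reach a contradiction by finding a nonempty $X\subseteq S_1$ with $w(X)=0$.

\smallskip\noindent\emph{Step 1: building correctors.}
Remove $2(2h+1)H^2$ \emph{layers} from $S_1$ in turn, each a maximal dissociated subset of what remains. Let $T$ be the set left at the end. The layers contain at most $5H^{10}$ objects, while $|A|/K-|A|/K^2\ge H^{11}/2\ge5H^{10}+d$. Hence $|T|\ge|A|/K^2$.

Let $E$ be a maximal dissociated subset of $T$. For $e\in E$ and any layer, $p_e$ is a $\{0,\pm1\}$-combination of the sizes in that layer, and this identity is a short relation. Let $U$ contain the objects $a$ of the layer with coefficient $\sigma_a$, and let $U'$ contain those with coefficient $-\sigma_a$. Then
\[ w(U)-w(U')=p_e,\qquad v(U)-v(U')=\phi(e). \]

To build a \emph{corrector} $C$, take two unused layers for each $e\in E$, obtain such pairs $(U_e,U'_e)$ and $(Y_e,Y'_e)$ from them, and let $C$ be the union of all these sets. Its \emph{base} is $C^\circ=\bigcup_{e\in E}(U_e\cup Y'_e)$. A corrector has two properties.
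\begin{enumerate}
\item[(i)] We have $v(C^\circ)=v(C)/2$ and $w(C^\circ)=w(C)/2$. Since $C$ is nonempty, $w(C)\ne0$, so $C^\circ$ is nonempty.
\item[(ii)] For each $a\in T$ and either sign, some subset of $C$ has $w$-value $w(C^\circ)\pm p_a$. Indeed, replacing $Y'_e$ by $Y_e$ adds $p_e$, replacing $U_e$ by $U'_e$ subtracts $p_e$, and $p_a$ is a $\{0,\pm1\}$-combination over $E$.
\end{enumerate}
Since $|E|\le H$, there are enough layers to build $(2h+1)H$ disjoint correctors.

\smallskip\noindent\emph{Step 2: ordering.}
Let $F$ be the set of objects of $S_1$ that lie in no corrector. The polytope $\{\mu\in[0,1]^F:\sum_a\mu_av_a=v(F)/2\}$ is nonempty. Rounding down one of its vertices gives $F'\subseteq F$ with $\|v(F')-v(F)/2\|\le d$.

Call the corrector bases and the singletons of $F'$ \emph{blocks}. A corrector has at most $2H^2$ objects, so by (i) the $v$-value of each block has norm at most $H^2$. The sum of these values is within distance $d$ of $v(S_1)/2$, so its norm is at most $2d\le H^2$. Add the negative of this sum as an extra vector, apply Lemma~\ref{lem:steinitz}, and delete the extra vector. This orders the blocks so that every partial sum has norm at most $(d+1)H^2\le H^3$.

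Let $Z_0=\emptyset$. For $1\le j\le H$, let $Z_j$ be the union of the blocks in the shortest prefix that contains $(2h+1)j$ bases. Lemma~\ref{lem:model}, applied to the signed indicator vector of $Z_j$, gives $w(Z_j)\in\Sigma_A(h)$.

\smallskip\noindent\emph{Step 3: cancelling.}
The $H+1$ translates $w(Z_j)+\Sigma_T(h)$ all lie in $\Sigma_A(2h)$. By Lemma~\ref{lem:stable}, each covers at least a $1/H$ fraction of that set, so two of them intersect. Thus $w(Z_j\setminus Z_i)\in\Sigma_T(2h)$ for some $i<j$. In other words, $w(Z_j\setminus Z_i)$ is a sum of at most $2h$ terms $\pm p_a$ with $a\in T$.

The set $Z_j\setminus Z_i$ is a union of blocks and contains at least $2h+1$ bases. Using (ii), cancel each term by replacing a different base with a suitable subset of its corrector. The resulting set $X$ has $w(X)=0$. At least one base is untouched, so $X$ is nonempty by (i). This contradicts exchange-freeness. \qed
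\end{proof}

\subsection{Robustness, prediction error and running time}

Splitting bags cannot hurt consistency, so robustness can be added at the end.

\begin{theorem}\label{thm:error}
For an integer $r\ge1$, run \alg\ and then $(P/r)$-split the jobs of each bag. This adds at most $r$ bags, and the resulting partition is $\min\{\eta^2(1+\alpha),1+2m/r\}$-approximate for the true speeds.
\end{theorem}
\begin{proof}
At most $r$ pieces have size at least $P/r$, and each bag leaves at most one smaller piece. Lemma~\ref{lem:small} gives the ratio $1+2m/r$. For the other ratio we argue as in \cite{BOSW}. Let $\hat\s$ be the prediction with error $\eta$. Under the true speeds $\s$, the assignment intended for $\hat\s$ has makespan at most $\eta(1+\alpha)\,opt(\hat\s)\le\eta^2(1+\alpha)\,opt(\s)$. \qed
\end{proof}

For constant $\alpha$, the same asymptotic bounds are attained in polynomial time. Run the algorithm with $\alpha/3$ in place of $\alpha$, and use the approximation scheme of \cite{HS} with accuracy $\alpha/3$ in Line~\ref{li:sched}. There are constantly many item sizes, so Line~\ref{li:sparse} is a dynamic program over the machines whose state records how many items of each size remain. Line~\ref{li:merge} runs only when $km$ is bounded by a constant, and then the number of items is bounded as well.

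\section{Special Cases}

Both lower bounds depend on unequal job sizes. If the jobs are equal or infinitesimal, Line~\ref{li:cut} can be applied directly to $k$ optimal schedules. There is a single line and each schedule cuts it at most $m-1$ times, so $k(m-1)+1$ bags are $1$-consistent. This is the standard bound for common partitions (see \cite{CLLJ}).

For infinitesimal jobs this bound is exact at $\alpha=0$. The loads prescribed by $k$ generic predictions span a space of dimension $k(m-1)+1$ over the rationals, and each of these loads must be a sum of bag sizes. For general jobs, Proposition~\ref{prop:grid}(a) shows that the corresponding number is $m^k$.

\begin{thebibliography}{99}
\bibitem{AGKP} Anand, K., Ge, R., Kumar, A., Panigrahi, D.: Online algorithms with multiple predictions. In: ICML (2022)
\bibitem{BOSW} Balkanski, E., Ou, T., Stein, C., Wei, H.-T.: Scheduling with speed predictions. arXiv:2205.01247 (2022)
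\bibitem{Behrend} Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32 (1946)
\bibitem{BEKSW} Buchem, M., Eberle, F., Kasuya Rosado, H.K., Schewior, K., Wiese, A.: Scheduling on a stochastic number of machines. In: APPROX (2024)
\bibitem{BMW} Buchem, M., Megow, N., Weber, M.: Speed-robust scheduling for total completion time. arXiv:2611.20795 (2026)
\bibitem{CLLJ} Chen, X., Liu, L., Liu, Z., Jiang, T.: On the minimum common integer partition problem. ACM Trans. Algorithms 5 (2008)
\bibitem{CFP} Conlon, D., Fox, J., Pham, H.T.: Homogeneous structures in subset sums and non-averaging sets. arXiv:2311.01416 (2023)
\bibitem{DILMV} Dinitz, M., Im, S., Lavastida, T., Moseley, B., Vassilvitskii, S.: Algorithms with prediction portfolios. In: NeurIPS (2022)
\bibitem{EHMNSS} Eberle, F., Hoeksma, R., Megow, N., N\"olke, L., Schewior, K., Simon, B.: Speed-robust scheduling: sand, bricks, and rocks. arXiv:2011.05181 (2020)
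\bibitem{ES} Eisenbrand, F., Shmonin, G.: Carath\'eodory bounds for integer cones. Oper. Res. Lett. 34 (2006)
\bibitem{EW} Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms 16 (2020)
\bibitem{GP} Gollapudi, S., Panigrahi, D.: Online algorithms for rent-or-buy with expert advice. In: ICML (2019)
\bibitem{GS} Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Funct. Anal. Appl. 14 (1980)
\bibitem{HS} Hochbaum, D.S., Shmoys, D.B.: A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. SIAM J. Comput. 17 (1988)
\bibitem{JKV} Jansen, K., Klein, K.-M., Verschae, J.: Closing the gap for makespan scheduling via sparsification techniques. Math. Oper. Res. 45 (2020)
\bibitem{MS} Mina\v{r}\'ik, J., Sgall, J.: Speed-robust scheduling revisited. arXiv:2407.11670 (2024)
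\bibitem{PZ} Pham, H.T., Zakharov, D.: Sharp bound for the Erd\H{o}s--Straus non-averaging set problem. arXiv:2410.14624 (2024)
\bibitem{Sauer} Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A 13 (1972)
\bibitem{SZ} Stein, C., Zhong, M.: Scheduling when you do not know the number of machines. ACM Trans. Algorithms 16 (2020)
\bibitem{SV} Szemer\'edi, E., Vu, V.: Long arithmetic progressions in sumsets: thresholds and bounds. arXiv:math/0507539 (2005)
\end{thebibliography}

\appendix
\section{Missing Analysis from Section~\ref{sec:lower}}\label{app}

In both constructions, the predicted speeds are the loads of some schedule, so the optimal makespan is $1$. We also use the bound $b(m,k,\alpha)\ge m$, which follows from $m$ equal jobs on identical machines.

\begin{proof}[of Proposition~\ref{prop:grid}]
Let $M=q^{d+1}$. For each $z\in\{0,\dots,q-1\}^d$, create a job of size $1+\sum_{j=1}^dz_jM^j$. No carries occur when job sizes are added in base $M$. The size of a set of jobs therefore determines its cardinality and the sum of each coordinate over it. Moreover, $P<M^{d+1}\le1/\alpha$.

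Each coordinate $j$ has $q-1$ thresholds between consecutive values. Divide them among $\lfloor k/d\rfloor$ predictions, with at most $m-1$ thresholds each. The thresholds of one prediction cut the jobs into at most $m$ slabs according to $z_j$. Its speeds are the sizes of these slabs, padded with zeros. Any unused predictions repeat earlier ones.

Consider a schedule of makespan at most $1+\alpha$ for one of these predictions. Loads and speeds are integers and $\alpha P<1$, so no load exceeds the corresponding speed. Both sum to $P$, so they are equal. Each machine thus has the same number of jobs and the same sum of $z_j$ as its slab. The lowest slab is the only set of its cardinality with so small a sum of $z_j$, so its machine holds exactly that slab. Repeating this argument on the remaining jobs shows that every machine holds its own slab.

Any two jobs are separated by some threshold, so they cannot share a bag. This proves $b(m,k,\alpha)\ge q^d$. For (a), take $d=k$ and $q=m$, and recall that $m^k$ bags always suffice.

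For (b), we may assume $km\ge16$, since otherwise the claimed bound is a constant. Take
\[ d=\min\big\{k,\lfloor\sqrt{L/\log(km)}\rfloor\big\}\ge1,\qquad q=\lfloor(km)^{1/4}\rfloor\ge2. \]
Since $d\le\sqrt L\le\sqrt{km}$, we have
\[ 1+\lfloor k/d\rfloor(m-1)\ge1+\frac{km}{4d}\ge1+\frac{\sqrt{km}}4\ge(km)^{1/4}\ge q. \]
Also $q^{(d+1)^2}\le(km)^{d^2}\le1/\alpha$. Finally, $q\ge(km)^{1/8}$, so
\[ \log b(m,k,\alpha)\ge\frac d8\log(km)\ge\frac1{16}\min\big\{k\log m,\sqrt{L\log(km)}\big\}. \]
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:array}]
Fix an integer $r$ such that $\delta=1-\gamma(2+2/r)>0$. We may assume that $L$ is large in terms of $\gamma$, since otherwise $k$ and $L$ are bounded and $b\ge m$ suffices. Let
\[ d=\min\{m-1,\lfloor\delta L/3\rfloor\},\qquad c=\lfloor(m-1)/d\rfloor,\qquad q=\lceil k^{1/r}\rceil. \]

\emph{The jobs.} Choose $\lfloor k/2\rfloor$ distinct labels $g\in\{0,\dots,q-1\}^r$. For each label $g$ and all $i,j\in\{0,\dots,d-1\}$, create $c$ jobs of \emph{type} $(g,i,j)$. Associate with this type the digit vector
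\[ (i,\ i^2,\ 2^i,\ j,\ j^2,\ 2^j,\ g_1,\dots,g_r,\ \|g\|_2^2). \]
The squares play the same role as in Behrend's construction \cite{Behrend}. Read the vector as a number in the mixed radix system
\[ (d^2,\ d^3,\ d2^d,\ d^2,\ d^3,\ d2^d,\ dq,\dots,dq,\ drq^2), \]
and call this number the \emph{code} of the type. Adding at most $d$ codes causes no carries and gives a sum below the product of the radices, $M=rd^{r+13}4^dq^{r+2}$. The size of a job is $M$ plus its code. For a constant $C_r$ and large $L$,
\begin{equation}\label{eq:acc}
4kdM\le C_r5^dk^{2+2/r}\le C_r5^{\delta L/3}2^{(1-\delta)L}\le1/\alpha.
\end{equation}

\emph{Rows and columns are rigid.} A \emph{row} $(g,i)$ is a set with one job of type $(g,i,j)$ for each $j$. Columns are defined symmetrically. We claim that a set $X$ with the same size as a row $(g,i)$ is itself a row $(g,i)$.

Since $p(X)\in[dM,(d+1)M)$, the set $X$ has exactly $d$ jobs. It therefore has the same digit sums as the row. Summing over the types $(g',i',j')$ of its jobs gives
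\[ \sum(i'-i)^2=0,\qquad\sum\|g'-g\|_2^2=0,\qquad\sum2^{j'}=2^d-1. \]
The first two equations force $i'=i$ and $g'=g$. The third forces the values $j'$ to be distinct, because merging equal terms would otherwise write $2^d-1$ as a sum of fewer than $d$ distinct powers of two. This proves the claim, and the same argument applies to columns.

\emph{The predictions.} Each label $g$ receives two predictions, and one prediction is repeated if $k$ is odd. In the first, the jobs with label $g$ are divided into $cd\le m-1$ rows, and each row has a machine whose speed is its size. One further machine has speed equal to the total size of all other jobs, and the remaining machines have speed zero. The second prediction is built in the same way from columns.

Consider a schedule of makespan at most $1+\alpha$ for the first prediction. Row speeds are integers below $2dM<1/\alpha$, so no row machine has a load above its speed. By \eqref{eq:acc}, the load of the further machine exceeds its speed by at most $\alpha P\le\alpha kcd^2M\le cd/4$. Hence at most $cd/4$ row machines have a load below their speed, and each of the others holds exactly one row. At least three quarters of the jobs with label $g$ thus lie on a machine that holds exactly one row. The same is true for columns under the second prediction.

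In a $(1+\alpha)$-consistent partition, at least half of the $cd^2$ jobs with label $g$ therefore lie in a bag that is contained in both a row and a column. A row and a column share at most one job, so these bags are singletons. Summing over the labels gives at least
\[ \lfloor k/2\rfloor\,cd^2/2\ge kmd/24=\Omega(km\min\{m,L\}) \]
bags. \qed
\end{proof}

\end{document}
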